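# Reconstructing Markov Random Fields with Hidden Nodes: Quadratic Size Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdanov, Mossel, and Vadhan proved that bounded-degree Markov random fields with hidden nodes are hard to distinguish, even when they are efficiently samplable. They took this to mean that such models are hard to reconstruct from samples. We consider the reconstruction problem itself: find a model whose revealed nodes have approximately the observed distribution.

For efficiently samplable models, the answer depends on how large the output may be. Let $s$ bound the size of the unknown model and of its sampler, and let $\varepsilon$ be the allowed statistical distance. We show the following.

- A polynomial-time algorithm reconstructs every such model. Its output is again an efficiently samplable model of degree 3, and has $\tilde O(s^2/\varepsilon^2)$ nodes. No complexity assumption, correlation decay, or non-degeneracy condition is needed.
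- If Rudich's super-bits exist, every polynomial-time algorithm needs output size $\tilde\Omega(s^2/\varepsilon^2)$. This holds for every representation of the output, even one that takes unbounded time to interpret.

With unlimited time, size $s$ is enough. An efficient algorithm must keep about as many bits as there are in the samples it needs.

## 1 Introduction

We determine how large a model an efficient algorithm has to produce in order to fit samples from a Markov random field with hidden nodes.

When all nodes are observed, bounded-degree models can be learned in polynomial time under mild conditions [1–4]. For hidden nodes, the basic negative result is due to Bogdanov, Mossel, and Vadhan [5]. They showed that it is NP-hard to decide which of two given models produced a set of samples. They also argued that models of natural processes should be efficiently samplable, and proved that the problem remains hard for such models unless CZK = BPP. Their link to reconstruction was the premise that an algorithm which reconstructs models should also be able to distinguish them.

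That premise asks the algorithm to compute with a model as well as to find one. Computing with a model can be hard even without hidden nodes; see [6] for the case of identity testing. Other hardness results likewise ask for more than a model that fits. They require an efficient sampler or evaluator, the dependency structure, or an output of a restricted form [7–11]. Moitra, Mossel, and Sandon [10] remark that finding a model with hidden nodes is in principle harder than learning to sample. We show that it is easy for every efficiently samplable distribution, provided the output may be quadratically larger than the source.

We then show that this increase in size is unavoidable. The closest earlier result is that of Garg *et al.* [12]. From one-way functions, they construct classification tasks on which efficient learners need more parameters than inefficient ones, by an arbitrary polynomial. An argument of that kind relies on evaluating the learned hypothesis. A Markov random field cannot in general be evaluated, and our algorithm shows that the gap for such outputs is at most quadratic. The lower bound therefore needs a different method.

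### 1.1 Definitions and Main Results

A *model* $M$ is a graph with a weight function $w_e:\{0,1\}^2\to\mathbb R^{\ge0}$ on each edge. Its *Markov random field* is the distribution

$$\mu_M(a)=\frac1{Z_M}\prod_{(u,v)\in E}w_{(u,v)}(a_u,a_v),$$

where the normalizing constant $Z_M$ is required to be nonzero. For a list $V$ of revealed nodes, $\mu_{M|V}$ is the marginal on $V$. Algorithms output rational weights, written in binary.

We write $\mathrm{sd}$ for statistical distance, and call two distributions *$\eta$-close* if their distance is at most $\eta$. The size of a circuit counts its inputs, outputs, NOT gates, and binary AND gates. A circuit *samples* the distribution of its output on a uniform input. Logarithms and entropies are in base 2. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

Let $\mathcal M_s$ be the class of models $M\mid V$ of degree at most 3, with at most $s$ nodes, for which $\mu_M$ is $2^{-s}$-close to a distribution sampled by a circuit of size at most $s$. This is the samplability promise of [5, Section 4], with the two size parameters merged. As in that paper, the sampler is not given to the algorithm.

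**Problem** RECON

INPUT: Parameters $s$ and $\varepsilon$, and oracle access to independent samples from a distribution $P$.

PROMISE: $P=\mu_{M|V}$ for some $M\mid V$ in $\mathcal M_s$.

PROBLEM: Output a model $M'\mid V'$ of degree at most 3 with $\mathrm{sd}(\mu_{M'|V'},P)\le\varepsilon$.

An algorithm solves RECON *with size $S$* if, with probability at least $2/3$, its output is correct and has at most $S$ nodes. Polynomial time means time $\mathrm{poly}(s,1/\varepsilon)$. We ask only for the distribution, because the samples need not determine the hidden graph.

**Theorem 1.** *There is a randomized polynomial-time algorithm that uses $m=O(s\log s/\varepsilon^2)$ samples and has the following property. Suppose that $P$ is $1/(100m)$-close to a distribution sampled by a circuit of size at most $s$. Then with probability at least $9/10$ the algorithm outputs a model $M'\mid V'$ in $\mathcal M_{s'}$, where $s'=\tilde O(s^2/\varepsilon^2)$, such that $\mathrm{sd}(\mu_{M'|V'},P)\le\varepsilon$.*

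*In particular, for $\varepsilon\ge s^{-O(1)}$ and large $s$, it solves* RECON *with size $\tilde O(s^2/\varepsilon^2)$.*

The output weights are zero or powers of two with polynomially bounded exponents. So the output can also be described in $\tilde O(s^2/\varepsilon^2)$ bits. The output has a small sampler, but the algorithm does not find one. If one-way functions exist, no efficient algorithm can [7, 10].

A lower bound requires an assumption, since size $O(s\log s)$ is achievable if P = NP. Either of the following will do.

A *super-bit* [13] (see also [14]) is a family of polynomial-size circuits $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda+1}$ with the following property. For some $\eta>0$ and all large $\lambda$, every nondeterministic circuit $D$ of size at most $2^{\lambda^\eta}$ satisfies

$$\Pr_y[D(y)=1]-\Pr_x[D(G(x))=1]<2^{-\lambda^\eta}.$$

Rudich conjectured that super-bits exist, and proposed a candidate based on subset sum.

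The second assumption refers to the problem ED (Entropy Difference), which is complete for statistical zero knowledge [15]. An instance is a pair of circuits sampling distributions $Y_0$ and $Y_1$. It is a YES instance if $H(Y_0)-H(Y_1)\ge1$, and a NO instance if $H(Y_0)-H(Y_1)\le-1$. A one-way function is *secure against* ED if it is one-way for polynomial-size circuits with access to some fixed oracle that answers all YES and NO instances correctly.

**Theorem 2.** *Suppose that super-bits exist. Then there is a constant $C$ such that the following holds whenever $s^{-O(1)}\le\varepsilon\le1/128$. For all large $s$, every randomized polynomial-time algorithm fails to solve* RECON *with size*

$$\frac{s^2}{\varepsilon^2\log^C s}.$$

*This remains true if the output may be an arbitrary string of this many bits, under any rule that interprets strings as distributions.*

*If instead there is a one-way function secure against* ED*, the same statements hold with the bound $s^{2-\delta}/\varepsilon^2$, for every $\delta>0$.*

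Here "large" may depend on the algorithm. Theorems 1 and 2 match in both $s$ and $\varepsilon$. The dependence on $\varepsilon$ is notable because the true model has only $s$ nodes, however accurately one wants to learn it.

Section 4 returns to the samplability promise. There we give a version of Theorem 1 for arbitrary distributions. We also show that distinguishing is NP-hard on the class $\mathcal M_s$ itself. Thus, unless NP = RP, reconstruction in our sense does not yield distinguishing.

The algorithm writes the Bayesian posterior over all small samplers into the hidden nodes. Several of its ingredients are familiar. Hypotheses that need not be evaluated can postpone the work of learning (cf. [16]). Bayesian learning can be expressed as inference in a graphical model [17]. Prediction by inverting a universal sampler goes back to Impagliazzo and Levin [18]. We add the isolation technique of Valiant and Vazirani [19] to keep the output samplable.

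The lower bound treats a learner as an instance compression algorithm [20, 21]. Its starting point is Drucker's idea [22] that compression gives statistical zero-knowledge proofs. To reach the tight bound, we must gain three factors together: the length of a sample, the number of unknown parameters, and $1/\varepsilon^2$. For the last factor we adapt the use of common randomness and strong data processing in the work of Hadar *et al.* [23] on estimating correlations.

## 2 Sampling from a Posterior with a Markov Random Field

In this section we prove Theorem 1. We first need a version of [5, Lemma 1] that uses only linearly many nodes and can maximize a score. A *wire* of a circuit is an input or the output of a gate.

**Lemma 1.** *Let $C$ be a circuit of size $N$. Let $\sigma$ be a linear combination of its wires, with integer coefficients of total absolute value $B$. Given $C$, $\sigma$, and a positive integer $\kappa$, one can construct in time $\mathrm{poly}(N,B,\kappa)$ a model $M$ of degree at most 3 with the following properties.*

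1. *$M$ has $O(N)$ nodes, each labeled by a wire, and every output of $C$ has its own node.*
2. *$\mu_M$ is $2^{-\kappa}$-close to the following distribution: choose uniformly among the inputs of $C$ that maximize $\sigma$, and give each node the value of its wire.*

*Proof.* Introduce a Boolean variable for each wire. Give a gate $z=x\wedge y$ the penalty $xy-2xz-2yz+3z$, as in [24]. Give a gate $z=\neg x$ the penalty $2xz-x-z+1$. Each penalty is 0 when the gate is evaluated correctly and at least 1 otherwise. Let $p$ be the sum of the penalties, and put

$$\mathcal E=(2B+1)p-\sigma.$$

Correct evaluations have $\mathcal E\le B$, and all other assignments have $\mathcal E\ge B+1$. So the minimizers of $\mathcal E$ are the correct evaluations that maximize $\sigma$. Since $\mathcal E$ is integer-valued, the distribution proportional to $2^{-(N+\kappa)\mathcal E}$ puts mass at most $2^N2^{-(N+\kappa)}=2^{-\kappa}$ on the other assignments.

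It remains to realize this distribution with degree 3. Write $\mathcal E$ as a multilinear quadratic polynomial; it has $O(N)$ monomials. Replace each variable by a path. The path has one node for each quadratic monomial containing the variable, one for each output that reads it, and two spare nodes. Its edges have weight 1 on equal values and 0 on unequal values. Multiply the factor coming from the variable's linear term into one of these edges. Put the factor coming from each quadratic monomial on a new edge between its two nodes. ∎

An undirected model can impose a condition at no cost, however unlikely the condition is. We use this to require that a sampler, whose description is held in hidden nodes, reproduces the observed data.

Let $U(k,r)$ be a circuit of size $u$. We call $k$ a *key*, and write $Q_k$ for the distribution of $U(k,r)$ with $r$ uniform. For data $x_1,\dots,x_m$, the likelihood of $k$ is $\Lambda(k)=\prod_iQ_k(x_i)$.

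**Lemma 2.** *There is a randomized polynomial-time algorithm that, given $U$ and $x_1,\dots,x_m$, outputs a model $M\mid V$ with the following property, for some $s'$ with $m\le s'\le\tilde O(mu)$. Let $\mathcal B$ be any set of keys such that*

$$\sum_{k\in\mathcal B}\Lambda(k)<10^{-5}\sum_k\Lambda(k). \tag{1}$$

*Then with probability at least $0.98$, the model belongs to $\mathcal M_{s'}$ and $\mu_{M|V}$ is $2^{-s'}$-close to $Q_k$ for some $k\notin\mathcal B$.*

*Proof.* Let $W$ be the set of strings $w=(k,r_1,\dots,r_m)$ with $U(k,r_i)=x_i$ for all $i$. Let $b\le mu$ be their length. The number of elements of $W$ with key $k$ is proportional to $\Lambda(k)$. By (1), $W$ is nonempty, and less than a $10^{-5}$ fraction of its elements have a key in $\mathcal B$. Call these elements *bad*.

Independently choose two hash functions from pairwise independent families,

$$h:\{0,1\}^b\to\{0,1\}^b,\qquad g:\{0,1\}^b\to\{0,\dots,2^{24}-1\}.$$

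We use affine Toeplitz maps, which have circuits of size $\tilde O(b)$ by fast polynomial multiplication. The *level* of $w$ is 0 if $w\notin W$. Otherwise it is one more than the number of leading zeros of $h(w)$.

Let $C$ take inputs $(w,r)$, compute the level of $w$ in unary, compute $g(w)$, and output $U(k,r)$. It has size $\tilde O(mu)$. Apply Lemma 1 with the score

$$\sigma=2^{24}\cdot\mathrm{level}(w)+g(w),$$

and reveal the output nodes.

Let $W^*\subseteq W$ be the set of strings of highest level. We claim that with probability at least $0.988$, it has fewer than 400 elements and none is bad. This is certain if $|W|<200$. Otherwise choose $i$ with $100\le2^{-i}|W|<200$, and let $W_i$ consist of the elements of $W$ whose hash begins with $i$ zeros. By Chebyshev's inequality, $0<|W_i|<400$ with probability at least $0.99$. The expected number of bad elements of $W_i$ is less than $0.002$. Whenever $W_i$ is nonempty it contains $W^*$, and the claim follows.

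In this event, $g$ is injective on $W^*$ except with probability $\binom{400}{2}2^{-24}<0.005$. So with probability at least $0.98$, the score has a unique maximizer $w^*$, and $w^*$ is not bad.

The distribution in part 2 of Lemma 1 is then sampled by $C$ with $w^*$ hardwired and with one output for each node. Its revealed part is $Q_k$, where $k$ is the key of $w^*$. Take $s'$ to be a sufficiently large constant times the size of $C$, and $\kappa=s'$. ∎

We now apply the lemma to a universal circuit. The estimate on square roots of likelihood ratios is a standard one in Bayesian statistics.

*Proof (of Theorem 1).* Let $n\le s$ be the length of a sample. By Valiant's construction [25], we can build in polynomial time a circuit $U(k,r)$ of size $u=O(s\log s)$ such that every circuit of size at most $s$ with $n$ outputs samples some $Q_k$. Draw $m=\lceil8(u+14)/\varepsilon^2\rceil$ samples and apply Lemma 2.

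Let $Q_{k^*}$ be $1/(100m)$-close to $P$. At a cost of $0.01$ in probability, we may assume that the samples come from $Q_{k^*}$. Let $\mathcal B=\{k:\mathrm{sd}(Q_k,Q_{k^*})>\varepsilon/2\}$. For $k\in\mathcal B$,

$$\sum_x\sqrt{Q_k(x)Q_{k^*}(x)}\le\sqrt{1-\mathrm{sd}(Q_k,Q_{k^*})^2}\le e^{-\varepsilon^2/8}.$$

There are at most $2^u$ keys, so

$$\mathbb E\sum_{k\in\mathcal B}\sqrt{\Lambda(k)/\Lambda(k^*)}\le2^ue^{-m\varepsilon^2/8}<10^{-6}.$$

With probability at least $0.999$ the sum is less than $10^{-3}$, and squaring gives (1). Hence, with probability more than $9/10$, the output lies in $\mathcal M_{s'}$ for $s'=\tilde O(mu)=\tilde O(s^2/\varepsilon^2)$, and its distance from $P$ is at most $\varepsilon/2+2^{-s'}+1/(100m)\le\varepsilon$. ∎

## 3 Hardness of Reconstruction with Smaller Models

In this section we prove Theorem 2. In the hard distributions, each sample gives a weak hint about one bit of a key. The hint is the location of one random string among many pseudorandom ones. Intuitively, an efficient algorithm can neither find the relevant part of a sample nor add up the hints from different samples.

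Fix a circuit $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda+1}$. A *pseudorandom string* is the output of $G$ on a uniform seed. Let $q\ge128$ and $\rho\le1$ be powers of two. For a key $k\in\{\pm1\}^q$, define $P_k$ as follows.

1. Choose $\ell$ and $j$ independently and uniformly from $\mathbb Z_q$.
2. Choose a sign $a\in\{\pm1\}$ with mean $\rho k_\ell$.
3. Form an array $X$ with rows indexed by $\{\pm1\}$ and columns by $\mathbb Z_q$. The entry $X(a,j)$ is uniform in $\{0,1\}^{\lambda+1}$. The other entries are independent pseudorandom strings.
4. Output $(\ell,X)$.

A good approximation of $P_k$ determines most of $k$, although not efficiently.

**Lemma 3.** *There is a map $\nu\mapsto\hat k(\nu)\in\{\pm1\}^q$ such that, whenever $\mathrm{sd}(\nu,P_k)\le\rho/16$, the vectors $\hat k(\nu)$ and $k$ differ in at most $q/4$ coordinates.*

*Proof.* Let $\chi_a(X)$ be 1 if row $a$ has an entry outside the range of $G$, and 0 otherwise. Define

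$$f_i(\ell,X)=\mathbf 1[\ell=i]\,\bigl(\chi_{+1}(X)-\chi_{-1}(X)\bigr).$$

A uniform string lies outside the range with some probability $\theta\ge1/2$, and $\mathbb E_{P_k}f_i=\theta\rho k_i/q$. Let $\hat k_i$ be the sign of $\mathbb E_\nu f_i$, breaking ties arbitrarily. The functions $f_i$ take values in $[-1,1]$ and have disjoint supports. Therefore

$$\sum_i|\mathbb E_\nu f_i-\mathbb E_{P_k}f_i|\le2\,\mathrm{sd}(\nu,P_k)\le\rho/8.$$

Each wrong coordinate contributes at least $\rho/(2q)$ to the sum. ∎

The next lemma is the main step, and it is unconditional. It turns a learner with short outputs into an attack on $G$. The attack never interprets the learner's output. It only asks how much information that output carries about the key.

**Lemma 4.** *Let $A$ be a randomized circuit that maps $m$ samples to a string $Z\in\{0,1\}^S$, and let $(\nu_z)$ be any family of distributions. Suppose that $S\le q^2/(1000\rho^2)$, and that for every $k$, on samples from $P_k$,*

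$$\Pr[\mathrm{sd}(\nu_Z,P_k)\le\rho/16]\ge3/5.$$

*Then there is a circuit of size $\mathrm{poly}(|A|,|G|,q,\log(1/\rho))$ that maps tuples $y=(y_1,\dots,y_m)$ of $(\lambda+1)$-bit strings to instances of* ED*, such that*

$$\Pr_{y\text{ uniform}}[\mathrm{YES}]+\Pr_{y\text{ pseudorandom}}[\mathrm{NO}]\ge7/6. \tag{2}$$

*In both probabilities the strings $y_i$ are independent.*

*Proof.* Choose $j=(j_1,\dots,j_m)$ and $\ell_1,\dots,\ell_m$ uniformly, and choose coins for $A$. Let $\pi$ denote the indices $\ell_i$ together with the coins. For fixed $(y,j,\pi)$, consider the following experiment.

1. Choose $k$ uniformly from $\{\pm1\}^q$.
2. Given $k$, choose independent signs $a_i$ with means $\rho k_{\ell_i}$.
3. Form arrays $X_1,\dots,X_m$ with $X_i(a_i,j_i)=y_i$ and with fresh pseudorandom strings elsewhere.
4. Run $A$ on $(\ell_1,X_1),\dots,(\ell_m,X_m)$ to obtain $Z$.

Let $J(y,j,\pi)$ be the mutual information between $k$ and $Z$ in this experiment. Let $Y_0$ consist of $Z$ followed by $15q/16$ fresh uniform bits, and let $Y_1=(k,Z)$. Circuits sampling $Y_0$ and $Y_1$ can be written down efficiently from $(y,j,\pi)$, and

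$$H(Y_0)-H(Y_1)=J(y,j,\pi)-q/16.$$

This is our instance of ED. We prove (2) for random $j$ and $\pi$. They can then be fixed by averaging.

*The uniform case.* Over all the random choices, and conditioned on $k$, the inputs of $A$ are independent samples from $P_k$. By Lemma 3, $\hat k(\nu_Z)$ is within Hamming distance $q/4$ of $k$ with probability at least $3/5$. So with probability at least $1/5$ over $(y,j,\pi)$, this event has conditional probability at least $1/2$.

Fix such a triple. A Hamming ball of radius $q/4$ has at most $2^{0.82q}$ points. Conditioning on whether the event occurs gives

$$H(k\mid Z)\le1+\tfrac12(0.82q)+\tfrac12q.$$

Thus $J\ge0.09q-1\ge q/16+1$. We get a YES instance with probability at least $1/5$.

*The pseudorandom case.* We will show that

$$\mathbb E\,J(y,j,\pi)\le\rho^2S/q. \tag{3}$$

Now all entries of $X=(X_1,\dots,X_m)$ are independent pseudorandom strings, regardless of $k$, $a$, $j$, and $\pi$. We may therefore draw $X$ independently of these variables and then set $y_i=X_i(a_i,j_i)$. The output $Z$ is a function of $(X,\pi)$.

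We describe each selected column by its two entries in a random order, together with a sign that records the order. Draw independent uniform signs $\alpha_1,\dots,\alpha_m$, and define

$$R_i(b)=X_i(\alpha_ib,\,j_i)\quad(b=\pm1),\qquad\beta_i=\alpha_ia_i.$$

Then $y_i=R_i(\beta_i)$. Write $\omega=(R,j,\pi)$. The two entries of a column are independent and identically distributed, so $\alpha$ is independent of $\omega$. Also, $k$ is independent of $(Z,\omega)$. Since $y$ is a function of $(\beta,R)$, we obtain

$$\mathbb E\,J=I(k;Z\mid y,j,\pi)\le I(k;Z,\omega,\beta)=I(k;\beta\mid Z,\omega)\le m-H(\beta\mid Z,\omega,k). \tag{4}$$

Next we use the fact that $\beta$ is a very noisy copy of $\alpha$. The calculation is a form of Mrs. Gerber's lemma [26]. Write the entropy of a sign with mean $t$ as $1-\phi(t)$. Then

$$\phi(t)=\frac1{\ln2}\sum_{r\ge1}\frac{t^{2r}}{2r(2r-1)},\qquad\text{so}\qquad\phi(\pm\rho t)\le\rho^2\phi(t).$$

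Let $t_i=\mathbb E[\alpha_i\mid\alpha_{<i},Z,\omega]$. Given $(k,\pi)$, the signs $a_i$ are independent of each other and of $(X,\alpha,j)$. Hence, conditioned on $(\alpha_{<i},a_{<i},Z,\omega,k)$, the signs $\alpha_i$ and $a_i$ are independent, with means $t_i$ and $\rho k_{\ell_i}$. Their product $\beta_i$ has conditional mean $\pm\rho t_i$. The conditioning determines $\beta_{<i}$, so the chain rule gives

$$\begin{aligned}m-H(\beta\mid Z,\omega,k)&\le\sum_i\bigl(1-H(\beta_i\mid\alpha_{<i},a_{<i},Z,\omega,k)\bigr)\\&\le\rho^2\sum_i\mathbb E\,\phi(t_i)\\&=\rho^2\bigl(m-H(\alpha\mid Z,\omega)\bigr)=\rho^2I(\alpha;Z\mid\omega).\end{aligned}\tag{5}$$

Finally, we use the fact that $A$ does not know which columns were selected. Let $X[j]$ be the tuple consisting of column $j_i$ of $X_i$, for each $i$. The pairs $(\alpha,R)$ and $(\alpha,X[j])$ determine each other, and $\alpha$ is independent of $(X,Z,j,\pi)$. Therefore

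$$I(\alpha;Z\mid\omega)\le I(\alpha,R;Z\mid j,\pi)=I(X[j];Z\mid j,\pi). \tag{6}$$

Fix a vector $v\in\mathbb Z_q^m$, and let $\mathbf 1$ be the all-ones vector. The tuples $X[v+c\mathbf 1]$, for $c\in\mathbb Z_q$, consist of disjoint sets of entries. They are independent given $\pi$, and so

$$\sum_{c\in\mathbb Z_q}I(X[v+c\mathbf 1];Z\mid\pi)\le I(X;Z\mid\pi)\le S.$$

The vector $j$ is uniform and independent of $(X,Z,\pi)$. Averaging over $v$ shows that the right side of (6) is at most $S/q$. With (4) and (5), this proves (3).

By the hypothesis on $S$, we have $\mathbb E\,J\le q/1000$. By Markov's inequality, $J\le q/20\le q/16-1$ with probability at least $49/50$, and then we have a NO instance. Since $1/5+49/50>7/6$, the lemma follows. ∎

It remains to realize the distributions $P_k$ by small models and to choose the parameters.

*Proof (of Theorem 2).* Let $G$ be a polynomial-size generator with one bit of stretch. Its seed length $\lambda\ge\log s$ will be chosen below. Let $\rho$ be the power of two in $[64\varepsilon,128\varepsilon)$.

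A sampler for $P_k$ consists of a table for $k$, a biased coin, $2q$ copies of $G$, and selection gates. For large $s$ it has size at most $q\lambda^c$, where $c$ depends only on $G$. Let $q$ be the largest power of two not exceeding $s/\lambda^{c+1}$. Apply Lemma 1 to the sampler, with $\sigma=0$ and $\kappa=s$. For large $s$, this gives a model in $\mathcal M_s$ whose revealed distribution is $2^{-s}$-close to $P_k$.

Suppose that for infinitely many $s$, a polynomial-time algorithm succeeds using at most

$$T=\frac{s^2}{\varepsilon^2\lambda^{2c+5}}$$

nodes or bits. If its output is a model, we encode it as follows. Round each nonzero weight to a floating-point number with relative error at most $\varepsilon/(10|E|)$, where $E$ is the edge set. This moves the distribution by at most $\varepsilon$. The original weights have polynomial length, so the rounded ones take $O(\log s)$ bits each. In either case we obtain a string of a fixed length $S=O(T\log s)$. Outputs that are too large are replaced by a default string.

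Since $q\ge s/(2\lambda^{c+1})$ and $\lambda\ge\log s$, we have $S\le q^2/(1000\rho^2)$ for large $s$. On $m=\mathrm{poly}(s)$ samples from $P_k$, the string describes a distribution within $2\varepsilon+2^{-s}\le\rho/16$ of $P_k$, with probability at least $2/3-m2^{-s}\ge3/5$. So Lemma 4 applies, and gives a circuit of size $\mathrm{poly}(s)$.

Compose this circuit with any test that accepts all YES instances of ED and no NO instance. By (2), the result accepts uniform tuples with probability at least $1/6$ greater than pseudorandom tuples. Change the strings from pseudorandom to uniform one at a time. Some step increases the acceptance probability by at least $1/(6m)$. Fixing the other strings suitably gives a test $D$ with

$$\Pr_y[D(y)=1]-\Pr_x[D(G(x))=1]\ge\frac1{6m}. \tag{7}$$

First let $G$ be a super-bit with exponent $\eta\le1$, and take $\lambda=\lceil(\log s)^{2/\eta}\rceil$. The promise problem ED is in AM [15, 27]. Hence it is solved by polynomial-size nondeterministic circuits, and $D$ can be taken nondeterministic of size $\mathrm{poly}(s)$. Since $2^{\lambda^\eta}\ge s^{\log s}$, inequality (7) contradicts the security of $G$. As $\lambda$ is polylogarithmic in $s$, the first bound follows.

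Now suppose that there is a one-way function secure against ED. The construction of Håstad *et al.* [28] has a black-box security proof. It therefore gives a generator $G$ that is pseudorandom for polynomial-size circuits with the same oracle. We may assume $\delta<1$. Take $\lambda=\lfloor s^{\delta/(2c+5)}\rfloor$, so that $T\ge s^{2-\delta}/\varepsilon^2$. Then $D$ is an oracle circuit of size $\mathrm{poly}(\lambda)$, and (7) is again a contradiction. ∎

## 4 On the samplability promise

Theorem 1 assumes that the data are very close to the output of a small circuit. With a larger polynomial output size, the assumption can be replaced by a guarantee that holds for every distribution, and so for every Markov random field. We state it for the Hellinger distance $\mathrm{hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which satisfies $\mathrm{hel}^2/2\le\mathrm{sd}\le\mathrm{hel}$.

**Theorem 3.** *There is a randomized polynomial-time algorithm that, given $s$, $\varepsilon$, and samples from any distribution $P$ on $\{0,1\}^n$ with $n<s$, outputs with probability at least $9/10$ a model $M\mid V$ in $\mathcal M_{\mathrm{poly}(s/\varepsilon)}$ such that*

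$$\mathrm{hel}(P,\mu_{M|V})\le5\min_Q\mathrm{hel}(P,Q)+\varepsilon.$$

*The minimum is over distributions sampled by circuits of size at most $s$.*

We apply Lemma 2 to mixtures of samplers. Every poor mixture will be much less likely than another one that lies about halfway between it and the best sampler. Comparison with a midpoint is a known device in robust estimation; see [29].

*Proof.* Let $U$, $u$, and $Q_k$ be as in the proof of Theorem 1, and let $Q_{k^*}$ attain the minimum. Let $\Upsilon$ be the uniform distribution on $\{0,1\}^n$. Let $\gamma$ be the power of two in $[\varepsilon^2/200,\varepsilon^2/100)$, and put $L=n+2\log(1/\gamma)$. For $K=(k_1,\dots,k_L)$, define

$$F_K=\gamma\Upsilon+(1-\gamma)\Bigl(2^{-L}\Upsilon+\sum_{i=1}^L2^{-i}Q_{k_i}\Bigr).$$

A single polynomial-size circuit samples $F_K$ when given the key $K$. Apply Lemma 2 to this circuit, with $m=\lceil(Lu+14)/\gamma\rceil$ samples.

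Put $F^*=\gamma\Upsilon+(1-\gamma)Q_{k^*}$ and $K'=(k^*,k_1,\dots,k_{L-1})$. Both $F_K$ and $F^*$ are at least $\gamma2^{-n}$ everywhere. Hence, pointwise,

$$F_{K'}\ge\tfrac12(F_K+F^*)-2^{-L}\ge(1-\gamma)\tfrac12(F_K+F^*). \tag{8}$$

Fix $K$, and write

$$d=\mathrm{hel}(P,F^*),\qquad\Delta=\mathrm{hel}(F_K,F^*),\qquad\psi=\sqrt{\frac{2F_K}{F_K+F^*}}-1,\qquad v^2=\mathbb E_{F^*}\psi^2.$$

Note that $|\psi|\le1$. The harmonic mean is at most the geometric mean, so $\mathbb E_{F^*}(1+\psi)^2\le1-\Delta^2/2$. Equivalently, $\mathbb E_{F^*}\psi\le-\Delta^2/4-v^2/2$. We also have

$$P-F^*=(\sqrt P-\sqrt{F^*})^2+2\sqrt{F^*}(\sqrt P-\sqrt{F^*}).$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_P\psi\le-\Delta^2/4-v^2/2+d^2+2dv\le3d^2-\Delta^2/4.$$

Together with (8), this gives $\mathbb E_P\sqrt{F_K/F_{K'}}\le\exp(\gamma+3d^2-\Delta^2/4)$.

Let $\mathcal B$ be the set of keys $K$ with $\Delta^2>12d^2+8\gamma$. Then

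$$\mathbb E\sum_{K\in\mathcal B}\sqrt{\Lambda(K)/\Lambda(K')}\le2^{Lu}e^{-\gamma m}<10^{-6}.$$

Each $\Lambda(K')$ is at most the sum of all likelihoods. As before, (1) holds with probability at least $0.999$. Finally, $d\le\mathrm{hel}(P,Q_{k^*})+\sqrt{2\gamma}$, so every $K\notin\mathcal B$ satisfies

$$\mathrm{hel}(P,F_K)\le(1+\sqrt{12})\,d+\sqrt{8\gamma}\le5\,\mathrm{hel}(P,Q_{k^*})+0.92\,\varepsilon.$$

The error $2^{-s'}\le2^{-m}$ in Lemma 2 adds less than $0.08\,\varepsilon$ in Hellinger distance. ∎

The promise that makes reconstruction easy does not help with distinguishing. The problem EFFSAMP of [5] gives two samplable models whose revealed distributions are at distance at least $1/3$, and asks which of them is producing the samples. Combining the argument of [5, Theorem 2] with [19] weakens the assumption needed for its hardness, for the promise as stated there, to NP ≠ RP.

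**Proposition 1.** *If* EFFSAMP *for models in $\mathcal M_s$ has a randomized polynomial-time algorithm, then* NP = RP*.*

*Proof.* By [19], it is enough to find the satisfying assignment $w$ of a circuit $C$ that has exactly one. To find $w_i$, apply Lemma 1 with the value of $C$ as the score, and reveal one node labeled by the $i$th input. Use $\kappa=s$, where $s$ is a sufficiently large multiple of $|C|$. The resulting model $M_0$ is $2^{-s}$-close to a point mass, so it belongs to $\mathcal M_s$. Obtain $M_1$ by exchanging the two values of the revealed node.

An oracle that always returns 0 is $2^{-s}$-close to the revealed distribution of $M_{w_i}$. Given this oracle, the algorithm returns $w_i$ with probability at least $2/3-o(1)$. Repetition recovers all of $w$, which can then be checked. ∎

We do not know whether models that are far from every small sampler can be reconstructed in polynomial time. For such models the likelihood of the data contains a factor $Z_M^{-m}$, the familiar obstacle to Bayesian learning of undirected models [30], and Lemma 2 has no way to express it. By Theorem 3, any further hardness must come from data that no efficient sampler can generate, even approximately.
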